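\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\Int}{\mathcal I}
\newcommand{\Ih}{\widehat{\mathcal I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Tr}{Tr}
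\DeclareMathOperator{\df}{def}

\begin{document}
\title{Haar kernels are universal for determinantal sampling:\\
sharp comparisons in variance and in uniform error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a determinantal sampler can gain over stratified sampling. For every projection DPP with $n$ points, on any space, there is a single partition into at most $100n$ cells such that drawing one point from each cell gives no larger variance, simultaneously for every square-integrable observable. With $M\ge n$ cells, the variance is larger by a factor of at most $O(n/(M-n+1))$, and this is sharp for all $n$ and $M$. The same holds for every fixed-size sampler with negative pair correlations, and similar bounds hold for all Hermitian DPPs. Uniform errors behave differently. Over polynomially many sets, a DPP can beat every stratified sampler of the same size by a factor $(\log n)^{1-o(1)}$, while $O(n\log n)$ cells always close the gap up to a factor $2$ and an additive $1/n$. As applications, we obtain quadrature with root mean square error $O(n^{-1/2-s/m})$, $0<s\le1$, on any graph or diffusion space satisfying a one-sided Weyl bound, and a polynomial-time algorithm that competes with the best equal-weight DPP for a given dataset and kernel class.
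\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Let $\mu$ be a probability measure on a space $\X$, such as the normalized volume of a manifold or the empirical measure of a dataset. Suppose that $\Int(f):=\int f\dd\mu$ must be estimated from $n$ random evaluations of $f$, and that the law of the nodes is fixed before $f$ is known. This is the situation in randomized quadrature, in minibatch sampling, and in coreset constructions. A classical way to improve on independent nodes is stratification: partition $\X$ and draw one point from each cell~\cite{Haber}.

Determinantal point processes (DPPs)~\cite{HKPV} form a much larger family of samplers. Faster rates have been proved for kernels built from orthogonal polynomials~\cite{BH,BGL,BGST}, Euclidean wavelets~\cite{TGBG}, and eigenfunctions of diffusion operators~\cite{TGG}. Stratified sampling is itself the DPP of a Haar kernel~\cite{TGBG}. Recently, Gupta, Tran and Ghosh~\cite{GTG} constructed spectral wavelet DPPs on $m$-dimensional manifolds and geometric graphs. These give root mean square error (RMSE) $n^{-1/2-s/m}$ for observables of regularity $s\le1$. The same paper shows that Haar DPPs on these graphs attain the same exponent. This raises a basic question for kernel design. Is the agreement a consequence of low-dimensional geometry, or can a Haar kernel match every kernel, on every space and for every observable?

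In this work, we answer this question in variance and in uniform error.
\begin{itemize}
\item \emph{In variance, Haar kernels are universal.} Every Hermitian DPP is dominated, on all observables at once, by one Haar DPP whose size is larger by an absolute constant factor. We find the exact order of the trade-off between size and variance (Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}).
\item \emph{In uniform error, they are not.} Matching a DPP over polynomially many sets can require $(\log n)^{1-o(1)}$ times more cells, and a factor $O(\log n)$ essentially suffices (Corollary~\ref{cor:uniform} and Theorem~\ref{thm:separation}).
\end{itemize}
The method also gives the rate of~\cite{GTG} under the sole assumption that the eigenvalues grow at least like $j^{2/m}$ (Section~\ref{sec:general}), and an algorithm for kernel design (Section~\ref{sec:cost}).

The closest earlier statement that we know is due to Loonis and Mary~\cite[Theorem~3.1]{LM}. They show that a determinantal design which estimates a nowhere vanishing observable with zero variance must be stratified. For one vector-valued observable, finding a good partition is essentially the problem of rounding the $k$-median linear program~\cite{CGTS}. The difficulty here is that one partition must serve all observables, so that we need an inequality between operators. We prove it by local search on a determinant, working in a spectral embedding as in~\cite{LOT}. The potential is inspired by the barrier method~\cite{BSS} and by exchange algorithms for optimal design~\cite{MSTX}. The moves and radii come from facility location~\cite{KPR,MP} and from the clustering methods of Ward and Hartigan~\cite{Ward,TV}.

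\section{Haar DPPs and negatively correlated samplers}\label{sec:main}
Throughout, $\X$ is a standard Borel space and observables are real-valued. Partitions are finite and measurable, and null cells are ignored.

A \emph{sampler} of size $n>0$ is a random finite subset $\Sset\subset\X$ with intensity measure $\nu:=n\mu$. Its linear statistics and the associated unbiased estimator of $\Int(f)$ are
\[
 \Sset(f):=\sum_{x\in\Sset}f(x),\qquad \Ih_\Sset(f):=\frac1n\Sset(f).
\]
We put $\bar n:=n$ if $|\Sset|$ is deterministic, and $\bar n:=n+1$ otherwise.

\begin{definition}[Negative correlation]\label{def:negative}
A sampler is \emph{negatively correlated} if its second factorial moment measure equals $(1-J)\,\nu\otimes\nu$ for a symmetric function $J$ satisfying
\begin{equation}\label{eq:J}
 0\le J(x,y)\le1,\qquad \int J(x,y)\dd\nu(y)\le1.
\end{equation}
\end{definition}

If $|\Sset|$ is deterministic, the integral in \eqref{eq:J} automatically equals $1$. The definition then says only that the pair correlation function is at most $1$. On a finite set, this is the inequality $\P(x,y\in\Sset)\le\P(x\in\Sset)\P(y\in\Sset)$ for $x\ne y$.

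Every DPP with a Hermitian trace-class kernel $0\preceq K\preceq I$ is negatively correlated. Indeed, $J(x,y)=|K(x,y)|^2/(K(x,x)K(y,y))$, and the integral bound follows from $K^2\preceq K$.

For any negatively correlated sampler, expanding the square gives
\begin{equation}\label{eq:var-S}
 \var[\Sset(f)]=\int f^2\dd\nu-\iint f(x)f(y)J(x,y)\dd\nu(x)\dd\nu(y).
\end{equation}

Given a partition $\Pcal$, let $E_\Pcal$ be the orthogonal projection that replaces $f$ by its mean $f_C$ on each cell $C$. The \emph{Haar DPP} of $\Pcal$ is the DPP of this projection. It consists of independent points $U_C\sim\mu(\cdot\mid C)$, one in each cell. As in~\cite[Section~4]{GTG}, we use the unbiased estimator
\begin{equation}\label{eq:haar}
 \Ih_\Pcal(f):=\sum_{C\in\Pcal}\mu(C)f(U_C),\qquad
 \var[\Ih_\Pcal(f)]=\sum_{C\in\Pcal}\mu(C)\int_C(f-f_C)^2\dd\mu.
\end{equation}
It requires exactly $|\Pcal|$ evaluations of $f$.

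\subsection{Variance domination}

\begin{theorem}[Universality of Haar DPPs]\label{thm:main}
Let $\Sset$ be a negatively correlated sampler of size $n$.
\begin{enumerate}
\item[(i)] For every integer $M\ge100\bar n$, there is a partition $\Pcal$ with at most $M$ cells such that
\[
 \var[\Ih_\Pcal(f)]\le\frac{100n}{M}\,\var[\Ih_\Sset(f)]
 \qquad\text{for all }f\in L^2(\mu).
\]
Each cell is a single point or has $\mu$-measure at most $4/M$.
\item[(ii)] For every integer $M\ge\bar n$, there is a partition $\Pcal$ with at most $M$ cells such that
\[
 \var[\Ih_\Pcal(f)]\le\frac{10^7\,\bar n}{M-\bar n+1}\,\var[\Ih_\Sset(f)]
 \qquad\text{for all }f\in L^2(\mu).
\]
\end{enumerate}
\end{theorem}

In particular, a projection DPP of rank $n$ is matched up to a factor $O(1/\eps)$ by a partition with at most $(1+\eps)n$ cells. The numerical constants have not been optimized. The dependence on $n$ and $M$ cannot be improved.

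\begin{proposition}[Sharpness]\label{prop:sharp}
For all integers $M\ge n\ge1$, there is a projection DPP $\Sset$ of rank $n$, with constant intensity on a finite set, that has the following property. For every partition $\Pcal$ with at most $M$ cells, some $f$ satisfies
\[
 \var[\Ih_\Pcal(f)]\ge\frac{n}{M-n+1}\,\var[\Ih_\Sset(f)]>0.
\]
\end{proposition}

\begin{remark}[Weights, gradients and control variates]
A nonconstant intensity is no restriction: take $\mu$ to be the normalized intensity, and write any linear statistic as $\Sset(g)=\Ih_\Sset(ng)$. The cells are then sampled according to this $\mu$. Since $\Pcal$ does not depend on $f$, covariance matrices of vector-valued observables are dominated in the Loewner order. Thus one partition serves for all the gradients met during an optimization. For the same reason, the comparison persists when both estimators use the same independent control variate, such as those in~\cite{GTG}.
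\end{remark}

\begin{remark}[Role of the hypotheses]
Negative correlation cannot be dropped. For $U$ uniform on $[0,1]$, the pair $\{U,1-U\}$ integrates $f(x)=x$ exactly, and no Haar DPP does so. The theorem also makes no claim about estimators whose weights depend on the whole configuration.
\end{remark}

\subsection{Partitions adapted to a Markov kernel}
Theorem~\ref{thm:main} follows from a statement about reversible Markov chains. Let $\nu$ be a nonzero finite measure on a standard Borel space $\Omega$. By a \emph{Markov kernel} we mean a symmetric function $J\ge0$ with $\int J(x,y)\dd\nu(y)=1$. We also write $J$ for its integral operator on $L^2(\nu)$, and set
\[
 \En(f):=\langle f,(I-J)f\rangle
 =\frac12\iint|f(x)-f(y)|^2J(x,y)\dd\nu(x)\dd\nu(y).
\]
A partition is \emph{$\Lambda$-adapted} to $J$ if
\begin{equation}\label{eq:adapted}
 \|f-E_\Pcal f\|_{L^2(\nu)}^2\le\Lambda\,\En(f)\qquad\text{for all }f\in L^2(\nu).
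\end{equation}
This property is preserved under refinement. The \emph{deficiency} of $\Pcal$ is
\[
 \df(\Pcal):=\sum_{C\in\Pcal}(1-\nu(C))_+.
\]

\begin{theorem}[Adapted partitions]\label{thm:partition}
Let $J$ be a Markov kernel with $\tau:=\iint J^2\dd\nu\dd\nu<\infty$.
\begin{enumerate}
\item[(i)] There is a $188$-adapted partition with at most $1700\tau$ cells.
\item[(ii)] If $J(x,y)\le w(y)$ and $W:=\int w\dd\nu<\infty$, there is a $31$-adapted partition with at most $36W$ cells.
\item[(iii)] If $J\le1$, then for every $\Lambda\ge80$ there is a $(\Lambda+3)$-adapted partition with $\df(\Pcal)<3\cdot10^6\,\tau/\Lambda$.
\end{enumerate}
\end{theorem}

\section{Uniform errors}\label{sec:uniform}
A coreset must be accurate for a whole family of observables with the same sample. Since the points of a Haar DPP are independent, Theorem~\ref{thm:main} gives the following guarantee.

\begin{corollary}\label{cor:uniform}
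Let $\Sset$, $M$ and $\Pcal$ be as in Theorem~\ref{thm:main}(i). Let $\Fcal$ be a finite family of functions with values in $[0,1]$, and let $0<\eta\le1/2$. Put $\sigma^2:=\max_{f\in\Fcal}\var[\Ih_\Sset(f)]$ and $u:=\log(2|\Fcal|/\eta)$. With probability at least $1-\eta$,
\[
 \max_{f\in\Fcal}|\Ih_\Pcal(f)-\Int(f)|\le15\,\sigma\sqrt{\frac{nu}{M}}+\frac{3u}{M}.
\]
For $M\ge100\bar nu$, the right-hand side is at most $2\sigma+1/n$.
\end{corollary}

The root mean square of the uniform error of $\Sset$ is at least $\sigma$. Hence, for families of polynomial size, $O(n\log n)$ cells match $\Sset$ up to a factor $2$ and the weight of one sample point. The next theorem shows that this logarithm is essentially necessary.

\begin{theorem}[A DPP that beats every stratification]\label{thm:separation}
For every $0<\eps<1$ there are a constant $c_\eps$ and arbitrarily large $n$ for which the following holds. There exist a finite set with uniform measure $\mu$, a projection DPP $\Sset$ of rank $n$ and intensity $n\mu$, and a family $\mathcal A$ of at most $n^2$ subsets, such that:
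\begin{enumerate}
\item[(i)] almost surely,
\[
 \max_{A\in\mathcal A}|\Ih_\Sset(\one_A)-\mu(A)|\le\frac{(\log\log n)^{c_\eps}}{n};
\]
\item[(ii)] for $n\le M\le n(\log n)^{1-\eps}$ and every partition $\Pcal$ with at most $M$ cells,
\[
 \P\Big(\max_{A\in\mathcal A}|\Ih_\Pcal(\one_A)-\mu(A)|\ge\frac{(\log n)^{1-\eps}}{M}\Big)\ge\frac12.
\]
\end{enumerate}
\end{theorem}

The partition in (ii) may depend on $\mathcal A$. The process is the spectral DPP, in the sense of~\cite{TGG}, of a disjoint union of hypercubes. Its advantage comes from higher-order correlations: a DPP never places more points in a set than the rank of its kernel on that set. A related obstruction to replacing binary matroids by partition matroids appears in~\cite{AKKO}.

\section{Haar DPPs on general spaces}\label{sec:general}
Let $L$ be a nonnegative self-adjoint operator on $L^2(\mu)$ with discrete spectrum $0=\lambda_1\le\lambda_2\le\cdots$. Assume that $e^{-tL}$ preserves positivity and constants. Examples include Laplacians of closed weighted manifolds, of finite weighted graphs, and of fractals. For $t>0$ and $0<s\le1$, define
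\[
 Z(t):=\Tr e^{-tL},\qquad
 [f]_s^2:=\sup_{t>0}t^{-s}\langle f,(I-e^{-tL})f\rangle_{L^2(\mu)}.
\]
Since $1-e^{-u}\le u^s$, we have $[f]_s\le\|L^{s/2}f\|_{L^2(\mu)}$. On a closed manifold, the Gaussian heat-kernel bound shows that $[f]_s$ is controlled by both the H\"older and the Sobolev seminorms of~\cite{GTG}.

\begin{theorem}[Quadrature from the spectrum alone]\label{thm:weyl}
\leavevmode
\begin{enumerate}
\item[(i)] If $n\ge3400\,Z(t)$, there is a partition with at most $n$ cells such that
\[
 \E|\Ih_\Pcal(f)-\Int(f)|^2\le\frac{752}{n}\langle f,(I-e^{-tL})f\rangle_{L^2(\mu)}
 \qquad\text{for all }f\in L^2(\mu).
\]
\item[(ii)] Suppose that $\lambda_{j+1}\ge c\,j^{2/m}$ for all $j$, where $c,m>0$. For every $n\ge1$, there is a partition with at most $n$ cells such that, for all $0<s\le1$ and all $f\in L^2(\mu)$,
\[
 \E|\Ih_\Pcal(f)-\Int(f)|^2\le c_m\,c^{-s}\,n^{-1-2s/m}[f]_s^2.
\]
The constant $c_m$ depends only on $m$.
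\item[(iii)] Conversely, let $n\ge1$ be an integer with $4n\le\dim L^2(\mu)$. If a negatively correlated sampler with intensity $n\mu$ satisfies $\var[\Ih_\Sset(f)]\le b\,n^{-1-2s/m}[f]_s^2$ for all $f$, then $\lambda_{4n}\ge(2b)^{-1/s}n^{2/m}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with earlier rates]
On general Dirichlet spaces, the spectral DPPs of~\cite{TGG} are shown to have fluctuations of order $n^{-1/2-1/(2m)}$ for Lipschitz-type observables, under a Weyl law with remainder. The RMSE $n^{-1/2-s/m}$ of~\cite{GTG} rests on volume estimates and pointwise kernel decay. Part (ii) gives the latter rate without a metric, a doubling condition, or any pointwise estimate. Part (iii) shows that equal-weight DPPs cannot attain this rate without such eigenvalue growth.
\end{remark}

\section{Computational costs}\label{sec:cost}
The partition can be computed without knowing the sampler with which it competes. Let $\X$ consist of $N$ points, let $\mu$ be uniform, and fix an integer $1\le n\le N$. Given a feature map $\Phi:\X\to\R^D$, let
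\[
 \Fcal_\Phi:=\{a\cdot\Phi:|a|\le1\},\qquad
 v_n:=\min_{\Sset}\ \sup_{f\in\Fcal_\Phi}\var[\Ih_\Sset(f)].
\]
The minimum is over all negatively correlated samplers with exactly $n$ points and intensity $n\mu$. It is attained by compactness. The unit ball of any reproducing kernel Hilbert space, restricted to the data, has the form $\Fcal_\Phi$.

\begin{theorem}[Kernel design]\label{thm:algorithm}
There is a deterministic algorithm which, given $\Phi$, $n$ and $v>0$, either correctly reports that $v<v_n$, or returns a partition with at most $100n$ cells such that
\[
 \sup_{f\in\Fcal_\Phi}\var[\Ih_\Pcal(f)]\le v.
\]
It uses one singular value decomposition of the feature matrix and $O(nN^3)$ further arithmetic operations.
\end{theorem}

Bisection in $v$ therefore matches $v_n$ to any prescribed accuracy. After this preprocessing, each draw costs $O(n)$ operations.

\section*{AI statement}
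This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.

\appendix

\section{Proofs from Section \ref{sec:main}}\label{app:main}
We first prove Theorem~\ref{thm:partition}, and then deduce Theorem~\ref{thm:main}. Norms of functions are taken in $L^2(\nu)$, and $z^{\otimes2}:=zz^\top$. For vector-valued functions, $\En$ denotes the sum over coordinates. Note that $\En^{1/2}$ is a seminorm and that $\En(g)\le2\|g\|^2$.

\subsection{Reduction to a finite problem}

\begin{assumption}\label{ass:finite}
The set $\Omega$ is finite, with masses $\nu_x>0$ and a Markov kernel $J$. The numbers $\tau\ge1$, $\Lambda>0$ and the map $F:\Omega\to\R^k$ satisfy
\[
 \sum_{x,y}J(x,y)^2\nu_x\nu_y\le\tau,\qquad k\le4\tau,\qquad
 \En(a\cdot F)\le\frac{|a|^2}{\Lambda}\quad(a\in\R^k).
\]
\end{assumption}

For a nonempty set $T\subset\Omega$, let $F_T$ be the $\nu$-mean of $F$ on $T$. Define the scatter matrices
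\[
 A^F(T):=\sum_{x\in T}\nu_x(F(x)-F_T)^{\otimes2},\qquad
 A^F_\Pcal:=\sum_{C\in\Pcal}A^F(C),
\]
with $A^F(\varnothing)=0$. We call $\Pcal$ \emph{feasible} if $A^F_\Pcal\prec I$. A feasible partition satisfies
\begin{equation}\label{eq:feasible}
 \|a\cdot(F-E_\Pcal F)\|^2=a^\top A_\Pcal^Fa\le|a|^2.
\end{equation}
The partition into single points is feasible.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{ass:finite}, there is a feasible partition with:
\begin{enumerate}
\item[(i)] $|\Pcal|\le1700\tau$, if $\Lambda=185$;
\item[(ii)] $|\Pcal|\le36W$, if $\Lambda=28$, $J(x,y)\le w(y)$ and $\tau\le W:=\sum_yw(y)\nu_y$;
\item[(iii)] $\df(\Pcal)<3\cdot10^6\,\tau/\Lambda$, if $\Lambda\ge80$ and $J\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:partition}, assuming Proposition~\ref{prop:finite}]
If $\En(f)=0$, then the indicator of every superlevel set of $f$ also has zero energy. The operator $J$ is compact, so $\ker(I-J)$ is finite-dimensional. It is therefore spanned by the indicators of a finite partition, and $J$ vanishes between distinct cells of that partition. The quantities $\tau$, $W$, $|\Pcal|$, $\df(\Pcal)$ and both sides of \eqref{eq:adapted} are additive over these cells. We may thus assume that $\ker(I-J)$ consists of the constants. Since $J1=1$, we have $\tau\ge1$. In case (ii), we also have $\tau\le\iint J(x,y)w(y)\dd\nu\dd\nu=W$.

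Let $\phi_1,\dots,\phi_k$ be orthonormal eigenfunctions for all the eigenvalues $\gamma_i\in(1/2,1)$ of $J$. Then $k\le4\tau$. Take $\Lambda$ as in the relevant part of Proposition~\ref{prop:finite}, and set
\[
 \widetilde F:=\Big(\frac{\phi_i}{\sqrt{(\Lambda+1/2)(1-\gamma_i)}}\Big)_{i\le k},
 \qquad\text{so that}\qquad
 \En(a\cdot\widetilde F)=\frac{|a|^2}{\Lambda+1/2}.
\]
Choose a partition $\mathcal Q$ for which $F:=E_{\mathcal Q}\widetilde F$ is so close to $\widetilde F$ in $L^2(\nu)$ that
\[
 \En(a\cdot F)\le\frac{|a|^2}{\Lambda},\qquad
 \|a\cdot(\widetilde F-F)\|^2\le\frac{|a|^2}{2\Lambda+1}\qquad(a\in\R^k).
\]
Regard the cells of $\mathcal Q$ as points. Replace $J$ by its averages over pairs of cells, and $w$ by its averages over cells. This preserves the Markov property, the upper bounds on $J$, the value of $W$, and the energy of $\mathcal Q$-measurable functions. By Jensen's inequality, it does not increase $\iint J^2$. Hence Assumption~\ref{ass:finite} holds.

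Let $\Pcal$ be given by Proposition~\ref{prop:finite}, viewed as a coarsening of $\mathcal Q$. By orthogonality and \eqref{eq:feasible},
\[
 \|a\cdot(\widetilde F-E_\Pcal\widetilde F)\|^2
 \le\Big(1+\frac1{2\Lambda+1}\Big)|a|^2=(\Lambda+1)\,\En(a\cdot\widetilde F).
\]
Any $f\in L^2(\nu)$ is the sum of a constant, a function $a\cdot\widetilde F$, and a function $g$ in the spectral subspace of $J$ for $[-1,1/2]$. We have $\|g\|^2\le2\En(g)$ and $\En(f)=\En(a\cdot\widetilde F)+\En(g)$. By Cauchy--Schwarz,
\[
 \|f-E_\Pcal f\|\le\sqrt{(\Lambda+1)\En(a\cdot\widetilde F)}+\sqrt{2\En(g)}
 \le\sqrt{(\Lambda+3)\En(f)}.\qedhere
\]
\end{proof}

\subsection{The determinant of a partition}
We now work under Assumption~\ref{ass:finite}. Let $\Pcal$ be feasible, and let $C(x)$ be the cell containing $x$. We attach to $\Pcal$ the following objects:
\begin{gather*}
 \Delta(\Pcal):=\det(I-A^F_\Pcal)\in(0,1],\qquad
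 R:=(I-A^F_\Pcal)^{-1},\qquad G:=R^{1/2}F,\\
 d(x):=|G(x)-G_{C(x)}|,\qquad
 \Gamma:=\sum_x\nu_xd(x)^2,\qquad \delta:=\En(G).
\end{gather*}
Balls are taken in this geometry: $B(x,r):=\{y:|G(y)-G(x)|\le r\}$. We also put
\[
 e(x):=\sum_yJ(x,y)\nu_y|G(x)-G(y)|^2,\qquad\text{so that}\qquad\sum_x\nu_xe(x)=2\delta.
\]
The matrix $R$ may have very large eigenvalues. The first lemma shows that the energy of $G$ is nevertheless controlled by the clustering cost $\Gamma$.

\begin{lemma}\label{lem:trace}
For every feasible partition,
\begin{equation}\label{eq:trace}
 \Lambda\delta\le4\tau+\Gamma.
\end{equation}
Moreover, there are radii $\varrho(x)>0$ such that
\begin{equation}\label{eq:radii}
 \varrho(x)^2\,\nu(B(x,\varrho(x)))\ge\frac14,\qquad
 \sum_x\nu_x\varrho(x)^2\le4\delta+\tau.
\end{equation}
\end{lemma}

\begin{proof}
Applying the energy bound of Assumption~\ref{ass:finite} to the rows of $R^{1/2}$ gives $\Lambda\delta\le\Tr R$. Since $R=I+RA^F_\Pcal$, we have $\Tr R=k+\Gamma$. This proves \eqref{eq:trace}.

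Let $\kappa(x):=\sum_yJ(x,y)^2\nu_y$ and $\varrho(x)^2:=\max\{2e(x),\kappa(x)\}$. The second bound in \eqref{eq:radii} is immediate. Markov's inequality and Cauchy--Schwarz give
\[
 \frac12\le\sum_{y\in B(x,\varrho(x))}J(x,y)\nu_y
 \le\sqrt{\kappa(x)\,\nu(B(x,\varrho(x)))},
\]
which proves the first.
\end{proof}

Keep $G$ attached to $\Pcal$, and let $\Pcal'$ be another partition. We say that passing to $\Pcal'$ \emph{saves $u$ and spends $v$}, where $u,v\ge0$, if
\[
 A^G_{\Pcal'}\preceq A^G_\Pcal-U+V\quad\text{for some }U,V\succeq0
 \text{ with }\Tr U\ge u,\ \Tr V\le v.
\]

\begin{lemma}\label{lem:exchange}
If passing to $\Pcal'$ saves $u$ and spends $v<1$, then $\Pcal'$ is feasible and
\[
 \Delta(\Pcal')\ge(1+u)(1-v)\,\Delta(\Pcal).
\]
\end{lemma}

\begin{proof}
We have
\[
 R^{1/2}(I-A^F_{\Pcal'})R^{1/2}=I+A^G_\Pcal-A^G_{\Pcal'}\succeq I-V+U\succ0.
\]
Thus $\Pcal'$ is feasible, and $\Delta(\Pcal')/\Delta(\Pcal)\ge\det(I-V)\det(I+U')$ with $U':=(I-V)^{-1/2}U(I-V)^{-1/2}$. Finally, $\det(I-V)\ge1-\Tr V$ and $\det(I+U')\ge1+\Tr U'\ge1+\Tr U$.
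\end{proof}

We will use three elementary identities. For nonempty disjoint sets $T,T'$ with union $C$, and any $z\in\R^k$,
\begin{align}
 \sum_{x\in T}\nu_x(G(x)-z)^{\otimes2}&=A^G(T)+\nu(T)(G_T-z)^{\otimes2},\label{eq:center}\\
 A^G(C)-A^G(T)-A^G(T')&=\frac{\nu(T)\nu(T')}{\nu(C)}(G_T-G_{T'})^{\otimes2}\label{eq:merge}\\
 &=\frac{\nu(T)\nu(C)}{\nu(T')}(G_T-G_C)^{\otimes2}.\label{eq:split}
\end{align}
A \emph{reassignment} of $T\subset\Omega$ moves each $x\in T$ either to an existing cell $C'$, in which case we put $z(x):=G_{C'}$, or to one common new cell with a chosen center $z$, in which case $z(x):=z$. By \eqref{eq:center}, applied to each resulting cell,
\begin{equation}\label{eq:reassign}
 \text{a reassignment saves }\sum_{x\in T}\nu_xd(x)^2
 \text{ and spends }\sum_{x\in T}\nu_x|G(x)-z(x)|^2.
\end{equation}

\subsection{Local search: proof of Proposition \ref{prop:finite}(i) and (ii)}\label{app:search}
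Let $d_*(x):=\min_{C\in\Pcal}|G(x)-G_C|$. For $y\in\Omega$, let
\[
 T_y:=\big\{x:\min\{d_*(x),|G(x)-G(y)|\}\le d(x)/2\big\}.
\]
Start from the partition into single points. Repeatedly perform the first applicable step below, recomputing $G$ after each step.
\begin{enumerate}
\item[(S1)] If $\nu_xd(x)^2>1$ for some $x$, move $x$ to a cell of its own.
\item[(S2)] If $\sum_{x\in T_y}\nu_xd(x)^2>1$ for some $y$, choose $T\subset T_y$ with $u:=\sum_{x\in T}\nu_xd(x)^2\in(1,2]$. Reassign each $x\in T$ to the nearest of the current cell means and the new center $G(y)$.
\item[(S3)] If two distinct cells satisfy $\frac{\nu(C)\nu(C')}{\nu(C)+\nu(C')}|G_C-G_{C'}|^2<\frac14$, merge them.
\end{enumerate}
The set $T$ in (S2) can be found greedily, because (S1) does not apply. The procedure uses only $F$ and $\nu$.

\paragraph{Termination.}
Step (S1) saves $1$ and spends nothing. Step (S2) saves $u$ and spends $u/4$, and $(1+u)(1-u/4)\ge3/2$ on $[1,2]$. By Lemma~\ref{lem:exchange}, both steps preserve feasibility and multiply $\Delta$ by at least $3/2$. They add at most one cell. By \eqref{eq:merge}, step (S3) preserves feasibility and multiplies $\Delta$ by at least $3/4$. It removes one cell.

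After $i$ steps of the first two kinds, there have been at most $|\Omega|+i$ merges. Hence
\[
 1\ge\Delta\ge(9/8)^i(3/4)^{|\Omega|},
\]
so $i\le2.5|\Omega|$. The procedure therefore stops after at most $6|\Omega|$ steps. Let $\Pcal$ be its output, and let $p:=|\Pcal|$.

\paragraph{Counting the cells.}
Write $J(C,C'):=\sum_{x\in C,\,y\in C'}J(x,y)\nu_x\nu_y$. Since (S3) does not apply,
\[
 \En(E_\Pcal G)\ge\frac18\sum_{C\ne C'}J(C,C')\Big(\frac1{\nu(C)}+\frac1{\nu(C')}\Big)
 =\frac14\Big(p-\sum_C\frac{J(C,C)}{\nu(C)}\Big),
\]
where the first sum is over ordered pairs. Also $\En(G-E_\Pcal G)\le2\Gamma$. The triangle inequality gives
\begin{equation}\label{eq:count}
 p\le\sum_C\frac{J(C,C)}{\nu(C)}+4\big(\sqrt\delta+\sqrt{2\Gamma}\big)^2.
\end{equation}

\paragraph{Proof of (i).}
Fix $x$, and suppose that $d(y)>2\varrho(x)$ for every $y\in B(x,\varrho(x))$. Then this ball is contained in $T_x$, and \eqref{eq:radii} shows that (S2) applies. This is impossible. Hence some $y$ in the ball has $d(y)\le2\varrho(x)$, and so $d_*(x)\le3\varrho(x)$.

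The points with $d_*(x)\le d(x)/2$ lie in every $T_y$, so they contribute at most $1$ to $\Gamma$. All other points satisfy $d(x)\le6\varrho(x)$. Thus
\[
 \Gamma\le1+36(4\delta+\tau)\le144\delta+37\tau.
\]
With $\Lambda=185$, \eqref{eq:trace} gives $\delta\le\tau$, and then $\Gamma\le181\tau$. The numbers $J(C,C)/\nu(C)$ are diagonal entries of $J$ in an orthonormal family. Their squares sum to at most $\tau$, so their sum is at most $\sqrt{p\tau}$. Now \eqref{eq:count} gives $p\le\sqrt{p\tau}+1605\tau$, which implies $p\le1700\tau$.

\paragraph{Proof of (ii).}
By the definition of $T_y$,
\[
 d(x)^2\le4|G(x)-G(y)|^2+d(x)^2\one_{T_y}(x).
\]
Multiply by $J(x,y)\nu_x\nu_y$ and sum over $x$ and $y$. Since $J(x,y)\le w(y)$ and (S2) does not apply, we obtain $\Gamma\le8\delta+W$. With $\Lambda=28$, \eqref{eq:trace} gives $\delta\le W/4$, and then $\Gamma\le3W$. Moreover, $J(C,C)\le\nu(C)\sum_{y\in C}w(y)\nu_y$. By \eqref{eq:count},
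\[
 p\le W+4\big(\tfrac12+\sqrt6\big)^2W\le36W.
\]

\subsection{Maximizers: proof of Proposition \ref{prop:finite}(iii)}
Put $\theta:=21/20$, and let $\Pcal$ maximize $\theta^{-|\Pcal|}\Delta(\Pcal)$ over all feasible partitions. By Lemma~\ref{lem:exchange}, any change that saves $u$ and spends $v$ satisfies
\begin{equation}\label{eq:optimal}
 (1+u)(1-v)\le\theta^{|\Pcal'|-|\Pcal|}.
\end{equation}
For $v\ge1$ this holds trivially.

\begin{lemma}\label{lem:first-order}
The maximizer has the following properties.
\begin{enumerate}
\item[(a)] $d(x)\le1.025\,(|G(x)-G(y)|+d(y))$ for all $x,y$.
\item[(b)] $\nu(C)|G_C-G_{C'}|^2\ge1/21$ for distinct cells $C,C'$.
\item[(c)] If $B=B(x,r)$ and $t:=\min_{y\in B}d(y)>2r$, then $\nu(B)t^2<1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Moving $x$ to a cell of its own and using \eqref{eq:optimal} gives
\begin{equation}\label{eq:atom}
 u_x:=\nu_xd(x)^2\le1/20.
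\end{equation}
Moving $x$ to another cell $C'$ does not increase $|\Pcal|$. By \eqref{eq:reassign} and \eqref{eq:optimal},
\[
 \nu_x|G(x)-G_{C'}|^2\ge\frac{u_x}{1+u_x}\ge\frac{u_x}{\theta}.
\]
Hence $d(x)\le\sqrt\theta\,|G(x)-G_{C(y)}|$ for every $y$. Since $\sqrt\theta\le1.025$, this proves (a).

By \eqref{eq:merge}, merging $C$ and $C'$ spends $\nu(C)|G_C-G_{C'}|^2$. This must be at least $1-1/\theta=1/21$, which proves (b).

For (c), suppose that $\nu(B)t^2\ge1/10$. By \eqref{eq:atom}, there is $T\subset B$ with $u:=\nu(T)t^2\in[1/10,3/20]$. Moving $T$ to a new cell with center $G(x)$ saves $u$ and spends $\nu(T)r^2\le u/4$. But $(1+u)(1-u/4)\ge1.1\cdot0.9625>\theta$, contradicting \eqref{eq:optimal}.
\end{proof}

The next lemma says that a tight group of points cannot meet a cell lighter than itself. No constant is lost in this comparison of masses, which is what allows $M$ to approach $n$ in Theorem~\ref{thm:main}.

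\begin{lemma}\label{lem:clump}
Let $x\in C\in\Pcal$ and $r>0$. If $\nu(B(x,r))>\nu(C)$, then $\nu(C)r^2>1/40000$.
\end{lemma}

\begin{proof}
Write $B:=B(x,r)$ and $d:=d(x)$, and choose $y\in B\setminus C$. We claim that $d\le20r$. Suppose instead that $r<d/20$. Applying Lemma~\ref{lem:first-order}(a) in both directions gives
\[
 0.92\,d\le d(z)\le1.08\,d\qquad(z\in B).
\]
By Lemma~\ref{lem:first-order}(c), $\nu(B)d^2<0.1/0.92^2<0.12$. Since $\nu(B)>\nu(C)$, one of the sets $B\setminus C$ and $B\cap C$ has mass greater than $\nu(C)/2$. Call it $T$, and put $\xi:=\nu(T)d^2\in(0,0.12)$. Note that $|G_T-G(x)|\le r$.

\emph{Case 1: $T=B\setminus C$.} Move $T$ into $C$. By \eqref{eq:center}, removing the points of $T$ from their cells saves $0.92^2\xi\ge0.84\xi$. By \eqref{eq:merge}, adding them to $C$ spends
\[
 \Tr A^G(T)+\frac{\nu(T)\nu(C)}{\nu(T)+\nu(C)}|G_T-G_C|^2
 \le\nu(T)\Big(r^2+\frac23(d+r)^2\Big)\le0.74\xi.
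\]

\emph{Case 2: $T=B\cap C$.} Here $|G_T-G_C|\ge0.95d>0$, so $T\ne C$. Move $T$ into $C(y)$. Since $\nu(C\setminus T)<\nu(C)/2$, identity \eqref{eq:split} shows that removing $T$ from $C$ saves $2\cdot0.95^2\xi\ge1.8\xi$. By \eqref{eq:center}, adding it to $C(y)$ spends
\[
 \nu(T)(2r+d(y))^2\le1.18^2\xi\le1.4\xi.
\]

In neither case does the number of cells increase. For $0<\xi<0.12$,
\[
 (1+0.84\xi)(1-0.74\xi)>1,\qquad(1+1.8\xi)(1-1.4\xi)>1.
\]
Both cases therefore contradict \eqref{eq:optimal}, and the claim follows.

By the claim and Lemma~\ref{lem:first-order}(a),
\[
 |G_C-G_{C(y)}|\le d+r+d(y)\le2.025\,(d+r)\le43r.
\]
Lemma~\ref{lem:first-order}(b) now gives $\nu(C)r^2\ge1/(21\cdot43^2)>1/40000$.
\end{proof}

We can now prove Proposition~\ref{prop:finite}(iii). By \eqref{eq:radii} and Lemma~\ref{lem:first-order}(c), each ball $B(x,\varrho(x))$ contains a point $y$ with $d(y)\le2\varrho(x)$. Lemma~\ref{lem:first-order}(a) gives $d(x)^2\le10\varrho(x)^2$, so that $\Gamma\le40\delta+10\tau$. Since $\Lambda\ge80$, \eqref{eq:trace} yields
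\[
 \delta\le\frac{14\tau}{\Lambda-40}\le\frac{28\tau}{\Lambda}.
\]
Let $x\in C$ and $r^2:=1/(40000\,\nu(C))$. By Lemma~\ref{lem:clump}, $\nu(B(x,r))\le\nu(C)$. Since $J\le1$, the probability measure $J(x,\cdot)\nu$ gives mass at least $(1-\nu(C))_+$ to the complement of this ball. Hence
\[
 e(x)\ge\frac{(1-\nu(C))_+}{40000\,\nu(C)}.
\]
Multiplying by $\nu_x$ and summing, we obtain $\df(\Pcal)\le80000\,\delta<3\cdot10^6\,\tau/\Lambda$. This completes the proofs of Proposition~\ref{prop:finite} and Theorem~\ref{thm:partition}.\qed

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:sharp}}

\begin{lemma}\label{lem:splitting}
Let $\nu$ be a finite measure on a standard Borel space, and let $C$ be measurable.
\begin{enumerate}
\item[(a)] For $\beta>0$, the set $C$ can be divided into at most $1+2\nu(C)/\beta$ sets, each of which is a single point or has mass at most $\beta$.
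\item[(b)] If every point has mass at most $1$, then $C$ can be divided into at most $\max\{1,\nu(C)\}$ sets of mass at most $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Isolate the finitely many points of mass greater than $\beta$. The rest can be divided into finitely many sets of mass at most $\beta$. Merge pairs of sets of mass at most $\beta/2$ until at most one such set remains. This proves (a).

For (b), assume that $\nu(C)>1$ and start from sets of mass at most $1$. Collect them successively into groups of mass in $[1,2)$. Add the remainder, which has mass less than $1$, to one of the groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J$ be as in Definition~\ref{def:negative}. If $|\Sset|$ is deterministic, then $J$ is a Markov kernel on $\Omega:=\X$, and we take $w:=1$.

Otherwise, put $q(x):=1-\int J(x,y)\dd\nu(y)\in[0,1]$ and $b:=1+\int q\dd\nu$. Let $\Omega:=\X\cup\{\partial\}$, where the new point has mass $b$, and define
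\[
 J(x,\partial)=J(\partial,x):=\frac{q(x)}b,\qquad J(\partial,\partial):=\frac1{b^2},
 \qquad w|_\X:=1,\qquad w(\partial):=\frac1b.
\]
The extended function $J$ is a Markov kernel on $\Omega$.

In both cases, $J(x,y)\le w(y)\le1$ and $\tau\le W=\bar n$. Setting $f(\partial):=0$, we have $\En(f)=\var[\Sset(f)]$ by \eqref{eq:var-S}.

Take a $\Lambda$-adapted partition of $\Omega$ and delete $\partial$, if present. This does not increase $\|f-E_\Pcal f\|$, because means minimize squared error. Refine the result so that each cell is a single point or has $\nu$-mass at most $\beta$. By \eqref{eq:haar} and $\nu=n\mu$, the refined partition satisfies
\begin{equation}\label{eq:transfer}
 \var[\Ih_\Pcal(f)]\le\frac{\beta}{n^2}\|f-E_\Pcal f\|^2
 \le\beta\Lambda\,\var[\Ih_\Sset(f)].
\end{equation}

For (i), use Theorem~\ref{thm:partition}(ii), and then Lemma~\ref{lem:splitting}(a) with $\beta:=3.2\,n/M$. The number of cells is at most $36\bar n+5M/8\le M$. The factor in \eqref{eq:transfer} is $31\beta\le100n/M$.

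For (ii), put $\ell:=M-\bar n+1\in[1,M]$. If $M\ge100\bar n$, the claim follows from (i). Otherwise, apply Theorem~\ref{thm:partition}(iii) with $\Lambda:=3\cdot10^6\,\bar n/\ell\ge3\cdot10^4$. The resulting partition has deficiency less than $\ell$. Deleting $\partial$ increases the deficiency by at most $\bar n-n$. Points of $\X$ have $\nu$-mass at most $1$, since $\Sset$ is a set. By Lemma~\ref{lem:splitting}(b), there is a refinement with $\beta=3$ whose number of cells is at most
\[
 \sum_C\max\{1,\nu(C)\}=n+\sum_C(1-\nu(C))_+<\bar n+\ell=M+1.
\]
The factor in \eqref{eq:transfer} is $3(\Lambda+3)\le10^7\,\bar n/\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $N:=M+1$, and let $\Sset$ be the DPP of the projection onto $n$ distinct characters of $\mathbb Z/N\mathbb Z$. Every point has inclusion probability $n/N$. A partition with at most $M$ cells has a cell $C$ with $|C|\ge2$. For $x\in C$ and $f:=\one_{\{x\}}$,
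\[
 \var[\Ih_\Pcal(f)]=\frac{|C|-1}{N^2}\ge\frac1{N^2},\qquad
 \var[\Ih_\Sset(f)]=\frac{N-n}{nN^2}.\qedhere
\]
\end{proof}

\section{Proofs from Section \ref{sec:uniform}}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Bernstein's inequality~\cite[Chapter~2]{BLM} states the following. A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $V$, exceeds $\sqrt{2Vu}+2bu/3$ in absolute value with probability at most $2e^{-u}$. Apply this to the variables $\mu(C)(f(U_C)-f_C)$, which vanish when $C$ is a single point. By Theorem~\ref{thm:main}(i), we may take $b=4/M$ and $V=100n\sigma^2/M$. A union bound over $\Fcal$ completes the proof.
\end{proof}

For Theorem~\ref{thm:separation}, we use the hypercontractive inequality of Bonami~\cite[Chapter~9]{OD}. If $g$ is the indicator of a subset of $\{\pm1\}^D$ of density $\alpha$, then its Fourier--Walsh coefficients satisfy
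\begin{equation}\label{eq:bonami}
 \sum_{T\subset[D]}3^{-|T|}\widehat g(T)^2\le\|g\|_{4/3}^2=\alpha^{3/2}.
\end{equation}
Here $[D]:=\{1,\dots,D\}$.

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Fix an integer $a>5/\eps$. Let $D$ be sufficiently large, and put
\[
 r:=\sum_{i\le a}\binom Di,\quad j:=\lfloor r^{1/5}\rfloor,\quad
 R:=\lceil40\log j\rceil,\quad H:=2^{2Dj},\quad n:=Hr.
\]
With constants depending on $a$, we have $\log n\asymp Dj\asymp j^{1+5/a}$ and $R\asymp\log\log n$. Since $(1+5/a)^{-1}>1-\eps$, for large $D$ we have
\begin{equation}\label{eq:parameters}
 \frac j8\ge\big(1+(R+1)^a\big)(\log n)^{1-\eps}.
\end{equation}

Let $\X:=[H]\times\{\pm1\}^D$, and call the $H$ copies of the cube \emph{blocks}. Let $\Pi$ be the projection onto the functions that are polynomials of degree at most $a$ on each block. It has rank $n$ and constant diagonal. Let $\Sset$ be its DPP. For $b\in[H]$, $x\in\{\pm1\}^D$ and $\iota:[D]\to[R]$, define
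\[
 A_{b,x,\iota}:=\big\{\big(b,(x_iz_{\iota(i)})_{i\le D}\big):z\in\{\pm1\}^R\big\}.
\]
Let $\mathcal A$ be the family of these sets. It covers $\X$, and $|\mathcal A|\le H(2R)^D\le n^2$.

\emph{The error of the DPP.}
On a set $A\in\mathcal A$, the functions in the range of $\Pi$ are polynomials of degree at most $a$ in $z$. Hence the principal submatrix $\Pi_{A,A}$ has rank at most $(R+1)^a$. Since $\P(T\subset\Sset)=\det\Pi_{T,T}$, we have $|\Sset\cap A|\le(R+1)^a$ almost surely. Taking expectations gives
\begin{equation}\label{eq:small-sets}
 \mu(A)\le(R+1)^a/n.
\end{equation}
Thus both $\Ih_\Sset(\one_A)$ and $\mu(A)$ lie in $[0,(R+1)^a/n]$. This proves (i) with $c_\eps=a+1$.

Now let $M$ and $\Pcal$ be as in (ii). By \eqref{eq:parameters} and \eqref{eq:small-sets}, it suffices to show that, with probability at least $1/2$,
\begin{equation}\label{eq:goal}
 \max_{A\in\mathcal A}\Ih_\Pcal(\one_A)\ge\frac{j}{8M}.
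\end{equation}
If some cell has measure at least $j/M$, this always holds, since $\mathcal A$ covers $\X$. We may therefore assume that every cell has measure less than $j/M\le j/n$. Each cell then has at most $2^Dj/r\le2^Dj^{-4}$ points. Call a cell \emph{heavy} if its measure is at least $1/(2M)$. The heavy cells have total measure at least $1/2$.

\emph{Sets that meet many heavy cells.}
There are $z^1,\dots,z^j\in\{\pm1\}^R$ with $|z^u\cdot z^v|\le R/3$ for $u\ne v$. Indeed, by Hoeffding's inequality, independent uniform choices fail with probability at most $j^2e^{-R/18}<1$. Choose $b,x,\iota$ independently and uniformly, and put $y^u:=(x_iz^u_{\iota(i)})_{i\le D}$. The points $(b,y^u)$ lie in $A_{b,x,\iota}$, and each is uniform on $\X$.

For $u\ne v$, the signs $y^u_iy^v_i$, $i\le D$, are independent of each other and of $y^u$. Their common mean is $\rho:=z^u\cdot z^v/R\in[-1/3,1/3]$. Condition on $b$. Let $g_C$ be the indicator of the part of $C$ in block $b$, and let $\alpha_C\le j^{-4}$ be its density in that block. By \eqref{eq:bonami}, the probability that $(b,y^u)$ and $(b,y^v)$ share a cell is
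\[
 \sum_C\sum_{T\subset[D]}\rho^{|T|}\widehat g_C(T)^2\le\sum_C\alpha_C^{3/2}\le j^{-2}.
\]
Let $Y$ be the number of heavy cells containing at least one of the $j$ points. It is at least the number of points in heavy cells, minus the number of pairs that share a cell. Hence $\E Y\ge j/2-1/2\ge2j/5$. Since $Y\le j$, it follows that $\P(Y\ge j/4)\ge1/5$.

Consequently, at least $H/5$ blocks are \emph{good} in the following sense: the block contains a set of $\mathcal A$ with $\lceil j/4\rceil$ points in distinct heavy cells. In each good block, mark such a collection of points and their cells.

\emph{Independent trials.}
The marked cells of a good block meet at most $j2^D$ blocks. Select a good block, discard all blocks that meet its marked cells, and repeat. For large $D$, this selects at least $H/(5j2^D)\ge2^{Dj}$ blocks, whose families of marked cells are pairwise disjoint.

Each cell has at most $2^D$ points. For a selected block, the Haar DPP therefore contains all its marked points with probability at least $2^{-Dj}$. These events are independent, so one of them occurs with probability at least $1-1/e$. Each of them implies \eqref{eq:goal}.
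\end{proof}

\section{Proofs from Sections \ref{sec:general} and \ref{sec:cost}}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
For (i), the operator $e^{-tL/2}$ is Hilbert--Schmidt. Its kernel is a Markov kernel on $(\X,\mu)$ with $\tau=Z(t)$. Theorem~\ref{thm:partition}(i) gives a partition with at most $n/2$ cells such that
\[
 \|f-E_\Pcal f\|_{L^2(\mu)}^2\le188\langle f,(I-e^{-tL/2})f\rangle
 \le188\langle f,(I-e^{-tL})f\rangle.
\]
Refine it by Lemma~\ref{lem:splitting}(a), applied to $\mu$ with $\beta=4/n$. This adds at most $n/2$ cells, and \eqref{eq:haar} gives the claim.

For (ii), comparison with an integral gives
\[
 Z(t)\le1+\gamma_m(ct)^{-m/2},\qquad\gamma_m:=\int_0^\infty e^{-u^{2/m}}\dd u.
\]
If $n\ge6800$, apply (i) with $t:=c^{-1}(6800\gamma_m/n)^{2/m}$ and use the definition of $[f]_s$. If $n<6800$, take a single cell. Since $\lambda_2\ge c$, its mean square error is
\[
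 \|f-\Int(f)\|_{L^2(\mu)}^2\le2\langle f,(I-e^{-L/c})f\rangle\le2c^{-s}[f]_s^2.
\]
In both cases, the constant can be chosen independently of $s\in(0,1]$.

For (iii), let $\phi_1,\dots,\phi_{4n}$ be the first eigenfunctions of $L$, orthonormal in $L^2(\mu)$. The functions $g_j:=\phi_j/\sqrt n$ are orthonormal in $L^2(\nu)$. By \eqref{eq:J},
\[
 \sum_{j\le4n}\langle g_j,Jg_j\rangle_{L^2(\nu)}^2\le\iint J^2\dd\nu\dd\nu\le n.
\]
Hence $\langle g_j,Jg_j\rangle\le1/2$ for some $j\le4n$, and \eqref{eq:var-S} gives $\var[\Ih_\Sset(\phi_j)]\ge1/(2n)$. Since $[\phi_j]_s^2\le\lambda_{4n}^s$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Put $\nu:=n\mu$ and $\Psi:=\Phi/(n\sqrt v)$. Let $V\subset\R^D$ be spanned by the eigenvectors of $\sum_x\nu_x\Psi(x)^{\otimes2}$ with eigenvalue greater than $2$, and let $k:=\dim V$. If $k>4n$, report that $v<v_n$. Otherwise, let $F$ be the orthogonal projection of $\Psi/\sqrt{28}$ onto $V\cong\R^k$, and run the local search of Appendix~\ref{app:search}. Its termination and feasibility do not depend on any kernel $J$. If the output has more than $36n$ cells, report that $v<v_n$. Otherwise, refine it by Lemma~\ref{lem:splitting}(a) with $\beta=1/30$, and return the result. It has at most $96n$ cells.

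\emph{A returned partition is correct.}
Write $a=a_1+a_2$ with $a_1\in V$ and $a_2\perp V$. By \eqref{eq:feasible} and the definition of $V$,
\[
 \|a\cdot(\Psi-E_\Pcal\Psi)\|_{L^2(\nu)}\le\sqrt{28}\,|a_1|+\sqrt2\,|a_2|\le\sqrt{30}\,|a|.
\]
Hence \eqref{eq:haar} gives $\var[\Ih_\Pcal(a\cdot\Phi)]\le v|a|^2$.

\emph{A report is correct.}
Suppose that $v\ge v_n$, and let $J\le1$ be the Markov kernel of a minimizing sampler. Then $\iint J^2\dd\nu\dd\nu\le n$ and $\En(a\cdot\Psi)\le|a|^2$ for all $a$. For an orthonormal eigenbasis $(a_i)$ of $V$, the functions $g_i:=a_i\cdot\Psi/\|a_i\cdot\Psi\|$ are orthonormal in $L^2(\nu)$ and satisfy $\En(g_i)<1/2$. Thus $\langle g_i,Jg_i\rangle>1/2$, and so $k\le4n$. Assumption~\ref{ass:finite} now holds with $\tau=n$ and $\Lambda=28$. The proof of Proposition~\ref{prop:finite}(ii), with $w=1$, shows that the local search ends with at most $36n$ cells. Therefore no report is made.

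\emph{Cost.}
There are at most $6N$ steps. Each step requires the matrix $(I-A^F_\Pcal)^{-1}$ and the squared distances among the points and the cell means in the metric that it defines. Since $k\le\min\{4n,N\}$, this costs $O(nN^2)$ operations per step.
\end{proof}

\end{document}
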